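# Sharp rates of convergence of sample average approximation for heavy tailed Hölder random functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case uniform error of the sample average approximation (SAA) under independent identically distributed (iid) sampling. The random function is Hölder continuous of order $\gamma\le1$ on a compact subset of $\mathbb R^n$. Its centered values have $L^p$ norm at most $\sigma$ and its scaled Hölder modulus has $L^q$ norm at most $L$, where $p>1$, $0<q\le p$ and $\sigma\le L$. We first prove a closed-form error bound for every sample size $N$ and every failure probability up to $1/4$. On a ball, this bound is attained up to a factor depending only on $p$ and $q$. In particular, if $r=q(p\gamma+n)/(q\gamma+n)>1$, the worst-case probability of a fixed deviation on a ball has order $N^{1-r}$, even when the modulus is not integrable. Next, for $q<p$, $r>1$ and convex bodies, we find the exact leading constant. We then show that, for $q>1$, pointwise H-calmness of order $\gamma<1$ guarantees only the exponent $q-1$. Finally, we transfer the upper and lower bounds to SAA optimal values and solutions.

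**Keywords:** SAA; heavy tailed distributions; uniform convergence; sharp polynomial rate; sample size; stochastic optimization

## 1 Introduction

The objective of a stochastic program is an expectation $f(x)=\mathbb E[F(x,\xi)]$ that can rarely be evaluated. SAA replaces it by $\hat f_N(x)=N^{-1}\sum_{i=1}^NF(x,\xi^i)$. The quality of the resulting optimal value and solutions is controlled by the uniform error over the feasible set $\mathcal X\subset\mathbb R^n$,
$$\Delta_N=\sup_{x\in\mathcal X}|\hat f_N(x)-f(x)|.$$

Results on $\Delta_N$ are of two kinds. Asymptotic results give consistency and almost sure rates [1, 2]. Finite-sample results say how many scenarios secure accuracy $\epsilon$ with failure probability $\rho$. For light tails the failure probability decays exponentially, under Lipschitz continuity [1] or under the H-calmness of Xu [3].

For heavy tails, Jiang, Chen and Yang [4, Theorem 3.2] assumed H-calmness and $p\ge2$ moments of both the values and the modulus. They obtained
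$$\mathbb P\{\Delta_N\ge\epsilon\}\le C(\epsilon)N^{-p/2}\epsilon^{-p}\quad\text{for large }N,\tag{1}$$
with an unspecified $C(\epsilon)$. Oliveira and Thompson [5] gave self-normalized bounds for square integrable Hölder moduli. Liu and Tong [6] treated convex programs without using uniform convergence. Cheng et al. [7] found the sharp sample size on a ball when the Lipschitz constant is deterministic.

Empirical process theory already gives more than (1). Let $\sigma$ and $L$ bound the $L^p$ norms of the centered values and of the Hölder modulus of order $\gamma$, with $\mathcal X$ scaled to unit diameter, and put $s=n/\gamma$. For $p\ge2$ and $\sigma\le L$, chaining and the Fuk–Nagaev inequality [8] give an error of order
$$L\sqrt{s/N}+\sigma\sqrt{\ln(1/\rho)/N}+LN^{1/p-1}\rho^{-1/p}.\tag{2}$$
So replacing $p/2$ by $p-1$ in (1) is not new. Local maximal inequalities [9] refine the first term of (2). Basu and Kuchibhotla [10] and Chang [11] studied worst-case maxima of finitely many averages, given the variances and a moment of the envelope.

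These tools leave two questions open. First, (2) is not sharp when $L/\sigma$ is large. Second, the modulus may have fewer moments than the values. For example, the recourse function $\max\{y:\xi y\le x,\ y\le1\}$ on $[0,1]$ is bounded, but its Lipschitz modulus $1/\xi$ has infinite mean when $\xi$ is uniform on $(0,1)$.

We therefore let $L$ bound only the $L^q$ norm of the modulus. For iid samples, $p>1$, $0<q\le p$ and $\sigma\le L$, our contributions are the following.

- We bound the $(1-\rho)$-quantile of $\Delta_N$, for $\rho\le1/4$, by three explicit terms. On a ball the bound is sharp simultaneously in $N,\rho,n,\gamma,\sigma$ and $L$ (Theorem 3.3). It improves (2) even when $q=p=2$.
- We identify the polynomial exponent as $r-1$, where $r=q(p+s)/(q+s)$, provided $r>1$. For $q<p$ and convex bodies we also compute the exact leading constant (Theorem 3.6).
- We show that pointwise H-calmness of order $\gamma<1$ does not suffice for these conclusions (Proposition 4.2). We also obtain the sharp worst-case error of SAA solutions on a ball (Theorem 5.1).

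Several ingredients are borrowed. The value of $r$ reflects Gagliardo–Nirenberg interpolation [12], and Kuchibhotla and Patra [13] used such inequalities to bound envelopes in heavy tailed regression. Removing the largest summands before chaining is familiar from Mendelson and Paouris [14]. Bump constructions and the one-big-jump principle are classical. The main new step is Lemma 3.1, which uses a different interpolation exponent for each order statistic and loses no factor depending on the dimension.

Section 2 collects preliminaries. Section 3 proves the sharp rate and the exact constant. Section 4 treats pointwise H-calmness, Section 5 treats stochastic optimization, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$ for $k>0$. Also $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $p$ and $q$.

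## 2 Preliminaries from covering and chaining

This section fixes the model and gives three elementary lemmas. Let $\mathcal X\subset\mathbb R^n$ be nonempty and compact, with diameter at most $D>0$. Let $0<\gamma\le1$ and put
$$s=n/\gamma\ge1,\qquad d(x,y)=(\|x-y\|/D)^\gamma .$$
Then $d$ is a metric and $d\le1$ on $\mathcal X$. The samples $\xi^1,\dots,\xi^N$ are always iid copies of a random element $\xi$ of $\Xi$.

**Assumption 1.** *Let $1<p<\infty$, $0<q\le p$ and $0<\sigma\le L$. Each $F(x,\xi)$ is integrable, with $\|F(x,\xi)-f(x)\|_p\le\sigma$. There is a measurable $\kappa:\Xi\to\mathbb R_+$ such that*
$$|F(x,\xi)-F(y,\xi)|\le\kappa(\xi)d(x,y)\ \text{ for all }x,y\in\mathcal X,\ \xi\in\Xi,\qquad\|\kappa(\xi)\|_q\le L.\tag{3}$$

Denote by $\mathcal C$ the class of all pairs $(F,\xi)$ that satisfy Assumption 1.

**Lemma 2.1.** *(a) For $0<\eta\le1$, the space $(\mathcal X,d)$ has an $\eta$-net of at most $(3/\eta)^s$ points.*

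*(b) Under Assumption 1, $f$ is continuous and its oscillation is at most $A_0=8\sigma+4^{1/q}L$. There is a deterministic function $g$, with $d$-Lipschitz constant $4^{1/q}L$, such that $|f-g|\le8\sigma$.*

*Proof.* (a) The set $\mathcal X$ lies in a ball of radius $D$. By comparing volumes, a maximal $\eta$-separated subset has at most $(1+2\eta^{-1/\gamma})^n\le(3/\eta)^s$ points.

(b) Each of the events $|F(x,\xi)-f(x)|>4\sigma$, $|F(y,\xi)-f(y)|>4\sigma$ and $\kappa(\xi)>4^{1/q}L$ has probability at most $1/4$. Choosing $\xi$ outside all three gives
$$|f(x)-f(y)|\le8\sigma+4^{1/q}L\,d(x,y).$$
Hence $g(x)=\inf_y\{f(y)+4^{1/q}L\,d(x,y)\}$ has the stated properties. The function $F-g$ is continuous in $x$ and bounded in $L^p$, so its mean is continuous by uniform integrability. ∎

Subtracting $g$ from $F$ does not change $\Delta_N$. After also dividing by a constant depending on $q$, we may assume, when proving upper bounds up to constants, that (3) holds together with
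$$\|F(x,\xi)\|_p\le\sigma\quad\text{for all }x\in\mathcal X.\tag{4}$$

The next lemma is Kolmogorov's chaining argument, with scales chosen to give an absolute constant.

**Lemma 2.2.** *Let $k\ge2s$, and let $Z$ be a process on $\mathcal X$ with continuous paths. If $\|Z(x)\|_k\le A$ and $\|Z(x)-Z(y)\|_k\le A\,d(x,y)^{2s/k}$ for all $x,y$, then $\|\sup_x|Z(x)|\|_k\le10A$.*

*Proof.* Take $e^{-ik/s}$-nets $\mathcal N_i$ from Lemma 2.1, with $\mathcal N_0$ a singleton. Then $|\mathcal N_i|^{1/k}\le2e^i$. Link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. The largest increment along these links has $L^k$ norm at most $2e^i\cdot Ae^{-2(i-1)}$. The union of the nets is dense, and $1+2\sum_{i\ge1}e^{2-i}\le10$. ∎

We will combine it with the moment form of Bernstein's inequality, obtained by integrating the tail bound in [15, Chapter 2]. For iid copies $Y_i$ of a bounded $Y$ and $k\ge2$,
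$$\Big\|\frac1N\sum_{i=1}^NY_i-\mathbb EY\Big\|_k\lesssim\sqrt{\frac kN}\,\|Y\|_2+\frac kN\|Y\|_\infty.\tag{5}$$

The lower bounds use the following functions.

**Lemma 2.3.** *Let $\mathcal X=(D/2)\mathcal B$ and $\mu\ge1$. There is a finite set $\mathcal Z\subset(D/4)\mathcal B$ with $|\mathcal Z|\ge\mu^s$ such that the functions $\phi_z=(1-8\mu\,d(\cdot,z))_+$, $z\in\mathcal Z$, are positive on disjoint sets. Every sum $\sum_za_z\phi_z$ is $d$-Lipschitz with constant $8\mu\max_z|a_z|$.*

*Proof.* Take a maximal $1/(4\mu)$-separated subset of $(D/4)\mathcal B$. It is also a net, so it has at least $4^{-n}(4\mu)^s\ge\mu^s$ points. Disjointness follows from the triangle inequality. If $\phi_z(x)>0$ and $\phi_{z'}(y)>0$ with $z\ne z'$, the same inequality gives $\phi_z(x)+\phi_{z'}(y)\le8\mu\,d(x,y)$. In all other cases at most one $\phi_z$ contributes to the increment between $x$ and $y$. ∎

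## 3 Sharp uniform rate of convergence under iid sampling

In this section we determine the worst-case size of $\Delta_N$ over $\mathcal C$. Fix $N\ge1$ and $0<\rho\le1/4$, and define
$$r=\frac{q(p+s)}{q+s},\qquad B=\sigma^{\frac p{p+s}}L^{\frac s{p+s}},\qquad\beta=\frac1q-\frac1p,\qquad\ell=\ln\frac1\rho,$$
$$H=s\ln\frac{eL}\sigma+\ell,\qquad a=\ln\frac{eL}\sigma+\beta\ln_+\frac Ns,\qquad j_*=\min\{N,\lfloor s/a\rfloor\}.$$
Note that $q\le r\le p$. The rate is $R=R_1+R_2+R_3$, where
$$R_1=\sigma\min\Big\{1,\sqrt{\frac HN}\Big\},\qquad R_2=\frac B{N^{1-1/r}\rho^{1/r}},\qquad R_3=L\Big(\frac{j_*}N\Big)^{1-1/q},\tag{6}$$
with $R_3=0$ if $j_*=0$. The three terms come from many small fluctuations, from one large scenario, and from $j_*$ scenarios that are large at the same decision.

### 3.1 Uniform bounds for order statistics

For $1\le j\le N$ put
$$w_j=\frac N{j\rho^{1/j}},\quad v_j=\sigma w_j^{1/p},\quad u_j=Lw_j^{1/q},\quad\lambda_j=\frac{u_j}{v_j},\quad\theta_j=\frac s{s+jp},\quad t_j=v_j\lambda_j^{\theta_j}.$$
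All these sequences are nonincreasing. Moreover $\lambda_j\ge L/\sigma\ge1$, so $v_j\le t_j\le u_j$. Since $1/r=1/p+\beta\theta_1$, we have $t_1=NR_2$. The exponent $\theta_j$ is chosen so that
$$(u_j/t_j)^s=(t_j/v_j)^{jp}.\tag{7}$$
Finally, let $m=\min\{N,\lfloor s\rfloor\}$, $T=\sum_{j=1}^mt_j$ and $K=(5e)^{1/q}$.

**Lemma 3.1.** *Suppose that (3) and (4) hold. On an event $\mathcal E$ of probability at least $1-\rho/2$, the following hold for all $j\le N$ and all $x\in\mathcal X$:*

*(a) fewer than $j$ indices $i$ satisfy $\kappa(\xi^i)>Ku_j$;*

*(b) fewer than $j$ indices satisfy both $\kappa(\xi^i)\le Ku_j$ and $|F(x,\xi^i)|>4Kt_j$.*

*Consequently, on $\mathcal E$, any sum of at most $4m$ of the numbers $|F(x,\xi^i)|$ is at most $16KT$.*

*Proof.* By Markov's inequality, (a) fails for a given $j$ with probability at most
$$\binom Nj(K^qw_j)^{-j}\le(eK^{-q})^j\rho=5^{-j}\rho.$$

For (b), take a $3t_j/u_j$-net with at most $(u_j/t_j)^s$ points. A singleton suffices if $3t_j\ge u_j$. If (b) fails at $x$, then at a nearest net point $y$ at least $j$ indices satisfy $|F(y,\xi^i)|>Kt_j$. By (7), this has probability at most
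$$\Big(\frac{u_j}{t_j}\Big)^s\binom Nj\Big(\frac\sigma{Kt_j}\Big)^{jp}=\binom Nj(K^pw_j)^{-j}\le5^{-j}\rho.$$
The sum of both bounds over $j$ is at most $\rho/2$.

On $\mathcal E$, at most $2j-2$ of the numbers $|F(x,\xi^i)|$ exceed $4Kt_j$. So any $2m$ of them sum to at most $8KT$, which gives the last claim. ∎

To evaluate $T$, we mark by a superscript $0$ the quantities above computed with $\rho=1$.

**Lemma 3.2.** *(a) For $j\le N$ we have $t_j^0\le B(N/j)^{1/r}$. For $j\le j_*$ we have $t_j^0\gtrsim L(N/j)^{1/q}$.*

*(b) If $q\ne1$ or $j_*=0$, then $T\lesssim N(R_2+R_3)$.*

*Proof.* (a) The first claim follows from the identity
$$t_j^0=B(N/j)^{1/r}(\lambda_j^0)^{-(\theta_1-\theta_j)}.\tag{8}$$
For $j\le j_*\le s/a$,
$$\ln\frac{u_j^0}{t_j^0}=(1-\theta_j)\ln\lambda_j^0\le\frac{jp}s\Big(a+\beta\ln\frac sj\Big)\le p(1+\beta),$$
which is the second claim.

(b) Since $1/p+\beta\theta_j\le1/r$, we have $t_j\le t_j^0e^{\ell/(jr)}$. The terms with $2\le j\le\ell$ thus sum to at most $\ell e^{\ell/(2r)}t_1^0\le2rt_1$. For $j>\ell$ we have $t_j\le e^{1/q}t_j^0$. Hence $T\lesssim t_1+\sum_{j\le m}t_j^0$.

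For $j\le m$,
$$\ln\lambda_j^0\ge a-1,\qquad1\ge\theta_1-\theta_j\ge\frac{p(j-1)}{(1+p)^2s},\qquad j^{1/q-1/r}\le s^{\beta p/s}\le e^{\beta p}.$$
So (8) gives
$$\sum_{j\le m}t_j^0\lesssim t_1^0\sum_{j\le m}j^{-1/q}e^{-c(j-1)a/s}.$$

The last sum is bounded by a constant if $q<1$. The same is true if $j_*=0$, because then $a>s$. In both cases $T\lesssim t_1=NR_2$.

Now let $q>1$ and $j_*\ge1$. The terms with $j\le j_*$ contribute at most $Cj_*^{1-1/q}$. Further terms occur only if $j_*=\lfloor s/a\rfloor$. Then $a/s\ge1/(2j_*)$, so they also contribute at most $Cj_*^{1-1/q}$. Since $t_1^0\le LN^{1/q}$, we obtain $\sum_{j\le m}t_j^0\lesssim NR_3$. ∎

### 3.2 Sharp rate for every sample size

We can now prove the main result.

**Theorem 3.3.** *Let $1<p<\infty$, $0<q\le p$ and $0<\sigma\le L$. There are $c,C>0$, depending only on $p$ and $q$, such that the following hold for all $N\ge1$ and $0<\rho\le1/4$, with $R$ given by (6).*

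*(a) Every $(F,\xi)\in\mathcal C$ satisfies*
$$\mathbb P\{\Delta_N>CR\}\le\rho.$$

*(b) If $\mathcal X$ is a ball of diameter $D$, some $(F,\xi)\in\mathcal C$ with $f=0$ satisfies*
$$\mathbb P\Big\{\min_{x\in\mathcal X}\hat f_N(x)\le-cR\Big\}\ge\rho.$$

*Proof.* **Part (a).** We may assume (4). We first show that, with probability at least $1-\rho$,
$$\Delta_N\lesssim R_1+T/N.\tag{9}$$

If $N\le2m$, then $\Delta_N\le\sigma+16KT/N$ on $\mathcal E$. Also $\sigma\le\sqrt2R_1$, because $H\ge s\ge N/2$. So (9) holds. From now on let $N>2m$, which implies $s/2\le m\le s$.

*Step 1: truncation.* Put $h=2m$, $\tau=4Kt_h$, $u=Ku_h$ and
$$G(x,\xi)=\max\{-\tau,\min\{\tau,F(x,\xi)\}\}\,\mathbf 1_{\{\kappa(\xi)\le u\}}.$$
Then $|F-G|\le|F|$. On $\mathcal E$, for every $x$, fewer than $4m$ indices have $F(x,\xi^i)\ne G(x,\xi^i)$. The two sample averages therefore differ by at most $16KT/N$.

Next,
$$(\sigma/\tau)^p\le1/w_h,\qquad(L/u)^q\le1/w_h,\qquad1/w_h\le h/N.\tag{10}$$
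Thus $F(x,\xi)\ne G(x,\xi)$ with probability at most $2/w_h$, and Hölder's inequality gives
$$\mathbb E|F(x,\xi)-G(x,\xi)|\le\sigma(2/w_h)^{1-1/p}\le2v_h/w_h\le4T/N.$$
It remains to bound the continuous process $Z(x)=N^{-1}\sum_iG(x,\xi^i)-\mathbb E[G(x,\xi)]$.

*Step 2: choice of the moment.* Put $c_1=p/(4(1+p)(1+2p))$. Then
$$\theta_m-\theta_h=\frac{smp}{(s+mp)(s+2mp)}\ge2c_1.$$
If $p>2$, define $\alpha\in(0,1]$ by $1/2=(1-\alpha)/p+\alpha/\min\{q,2\}$. Otherwise let $\alpha=1$. Set
$$k=\frac{2H}{\min\{\alpha,c_1\}},\qquad\nu=\frac{2s}k,\qquad W=t_h\lambda_h^\nu.$$
Then $k\ge2s\ge h$, $\nu\le\min\{\alpha,c_1\}$ and $(L/\sigma)^\nu\le e$. Furthermore,
$$W\le v_h\lambda_m^{\theta_m-c_1}\le t_m\,e^{-\ell/(2mp)}(L/\sigma)^{-c_1},\qquad k\lesssim m\Big(\ln\frac{eL}\sigma+\frac\ell m\Big).$$
Multiplying these estimates gives
$$kW\lesssim mt_m\le T.\tag{11}$$

*Step 3: chaining.* Let $Y=G(x,\xi)-G(y,\xi)$ and $\eta=d(x,y)$. Then $\|Y\|_p\le2\sigma$, $\|Y\|_q\le L\eta$ and
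$$\|Y\|_\infty\le\min\{2\tau,u\eta\}\le(2\tau)^{1-\nu}(u\eta)^\nu\lesssim W\eta^\nu.$$
By (11), the second term of (5) is at most $C\eta^\nu T/N$. For the first term there are three cases.

- If $H>N$, then $k>N$, and the first term is at most the second.
- If $p\le2$, use $\|Y\|_2^2\le\|Y\|_\infty^{2-p}\|Y\|_p^p$ and the same inequality with $q$. By (10), $\|Y\|_2\le\min\{2\tau,u\eta\}\sqrt{h/N}$. Since $h\le k$, the first term is at most $C\eta^\nu T/N$.
- If $p>2$ and $H\le N$, Hölder's inequality gives $\|Y\|_2\le2\sigma\min\{1,(L\eta/\sigma)^\alpha\}\le2\sigma(L\eta/\sigma)^\nu\le2e\sigma\eta^\nu$. The first term is at most $C\eta^\nu R_1$.

Hence $\|Z(x)-Z(y)\|_k\lesssim(R_1+T/N)\eta^\nu$. The same estimates hold for $Y=G(x,\xi)$ with $\eta^\nu$ replaced by $1$, using only $\|Y\|_\infty\le\tau$ and $\|Y\|_p\le\sigma$.

Lemma 2.2 now gives $\|\sup_x|Z(x)|\|_k\lesssim R_1+T/N$. The supremum exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}\le\rho/2$. This proves (9).

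*Step 4: conclusion.* By (9) and Lemma 3.2(b), only the case $q=1$, $j_*\ge1$ remains, and we treat it directly for all $N$. Let $M_i=\max_x|F(x,\xi^i)|$ and $b=\lceil p\rceil\ge r$. Then $\mathbb EM_i\le\sigma+L\le2L$. Summing over one index at a time shows that
$$\Big(\sum_iM_i-b\max_iM_i\Big)_+^b\le\sum_{i_1,\dots,i_b\text{ distinct}}M_{i_1}\cdots M_{i_b}.$$
The right side has mean at most $(2NL)^b$, and $\max_iM_i\le4Kt_1$ on $\mathcal E$. So, with probability at least $1-\rho$,
$$\Delta_N\le\sigma+4bKR_2+2L(2/\rho)^{1/b}\lesssim R_2+L\rho^{-1/r}.$$
Lemma 3.2(a) with $j=1$ gives $L\rho^{-1/r}\lesssim R_2$. This completes part (a).

**Part (b).** Center the ball at the origin. It suffices to attain each of the three terms separately.

*The terms $R_2$ and $R_3$.* Take $(j,\pi)=(1,4\rho/N)$ or, if $j_*\ge1$, $(j,\pi)=(j_*,j_*/N)$. In both cases $j\le s$ and
$$\mathbb P\{\mathrm{Bin}(N,\pi)\ge j\}\ge2\rho.\tag{12}$$
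In the first case this follows from $1-e^{-4\rho}\ge2\rho$. In the second it holds because an integer mean of a binomial law is a median [16]. Put
$$v=\sigma\pi^{-1/p},\qquad u=L\pi^{-1/q},\qquad t=v^{1-\theta_j}u^{\theta_j},\qquad\omega=(v/t)^p\le1.$$
Apply Lemma 2.3 with $\mu=4u/t$. As in (7), $(u/t)^s=\omega^{-j}$, so $|\mathcal Z|\ge4^s\omega^{-j}\ge2(2/\omega)^j$.

Let $\xi=(I,(\zeta_z)_{z\in\mathcal Z})$ have independent coordinates. The variable $I$ is Bernoulli with mean $\pi$. Each $\zeta_z$ equals $1$ or $-1$ with probability $\omega/2$ each, and $0$ otherwise. Define
$$F(x,\xi)=\frac t{32}\,I\sum_z\zeta_z\phi_z(x).$$
Then $f=0$, the modulus $\kappa=uI$ has $\|\kappa\|_q=L$, and $\mathbb E|F(x,\xi)|^p\le t^p\pi\omega=\sigma^p$.

Condition on $I^1,\dots,I^N$, and suppose that at least $j$ of them equal $1$. Call these samples active. For each $z$, with probability at least $(\omega/2)^j/2$, the first $j$ active samples have $\zeta_z^i=-1$ and the other active samples have a nonpositive sum. These events are independent in $z$, so one of them occurs with probability at least $1-1/e>1/2$.

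By (12), $\min_x\hat f_N(x)\le-jt/(32N)$ with probability at least $\rho$. For the first choice of $(j,\pi)$, $jt/N=4^{-1/r}R_2$. For the second, $t=t^0_{j_*}$, and $jt/N\gtrsim R_3$ by Lemma 3.2(a).

*The term $R_1$.* Apply Lemma 2.3 with $\mu=48eL/\sigma$, so that $|\mathcal Z|\ge48\rho e^H$. With independent uniform signs $\zeta_z$, the function
$$F(x,\xi)=\frac\sigma{384e}\sum_z\zeta_z\phi_z(x)$$
satisfies Assumption 1 with $\kappa=L$ and $f=0$.

Split the sample into $J=\min\{N,\lfloor H\rfloor\}$ blocks, each of size at least $N/(2J)$. Fix $z$, let $Y_1,\dots,Y_J$ be the block sums of the $\zeta_z^i$, and let $U=\sum_l|Y_l|$. Since $\mathbb EY_l^4\le3(\mathbb EY_l^2)^2$, Hölder's inequality gives $\mathbb E|Y_l|\ge\|Y_l\|_2/\sqrt3$. Thus $\mathbb EU\ge\sqrt{JN/6}$, while $\mathbb EU^2\le JN$.

By the Paley–Zygmund inequality, $U\ge\sqrt{JN/24}$ with probability at least $1/24$. Given their absolute values, all $Y_l$ are nonpositive with probability at least $2^{-J}\ge e^{-H}$. Hence $\hat f_N(z)\le-cR_1$ with probability at least $e^{-H}/24$. By independence, this happens for some $z$ with probability at least $1-e^{-2\rho}\ge\rho$. ∎

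Theorem 3.3 implies a bound in the form of (1).

**Corollary 3.4.** *Suppose that Assumption 1 holds and $r\ge1$. Then, for all $N\ge1$ and $\epsilon>0$,*
$$\mathbb P\{\Delta_N\ge\epsilon\}\le4\Big(\frac{eL}\sigma\Big)^s\exp\Big(-\frac{cN\epsilon^2}{\sigma^2}\Big)+\frac{Cs^{r-1}B^r}{N^{r-1}\epsilon^r}.$$

*Proof.* Let $\rho$ be one quarter of the right side. We may assume $\rho\le1/4$. Then $H\le cN\epsilon^2/\sigma^2$, so $R_1\le\sqrt c\,\epsilon$. Lemma 3.2(a) and $j_*\le s$ give
$$R_2+R_3\lesssim B(s/N)^{1-1/r}\rho^{-1/r}\le(4/C)^{1/r}\epsilon.$$
For small $c$ and large $C$, Theorem 3.3(a) gives the claim. ∎

**Remark 3.5.** (i) Let $\mathcal X$ be a ball and let only $N$ vary. The worst-case error then has order $N^{-\min\{1/2,\,1-1/r\}}$. It tends to zero exactly when $r>1$, and it has order $N^{-1/2}$ exactly when $r\ge2$. For example, when $n=\gamma=1$, five moments of the values and half a moment of the modulus give the rate $N^{-1/2}$. If $r>1$, taking $\rho=(cB/\epsilon)^rN^{1-r}$ in Theorem 3.3(b) shows that the order $N^{1-r}$ in Corollary 3.4 is attained.

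(ii) For $q=p$ we have $r=p$. Accuracy $\epsilon$ with failure probability $\rho$ is secured by a constant multiple of
$$\frac{\sigma^2H}{\epsilon^2}+\Big(\frac B\epsilon\Big)^{\frac p{p-1}}\rho^{-\frac1{p-1}}+\Big\lfloor\frac s{\ln(eL/\sigma)}\Big\rfloor\Big(\frac L\epsilon\Big)^{\frac p{p-1}}$$
scenarios. On a ball this order is also necessary when $\epsilon<c\sigma$. For $p=q=2$, $s=1$ and fixed $\rho$, the error has order $\sigma^{2/3}L^{1/3}/\sqrt N$, whereas (2) gives $L/\sqrt N$.

### 3.3 Exact constant in the polynomial rate

When $q<p$, the worst case can be found without losing any constant. Put
$$V=\frac{\Gamma(p+s+1)}{\Gamma(p+1)\Gamma(s+1)}\cdot\frac{\operatorname{vol}(\mathcal X)}{\operatorname{vol}(D\mathcal B)},\qquad\Lambda=(V\sigma^pL^s)^{\frac q{q+s}}.$$
A $d$-ball of radius $\eta$ has volume $\operatorname{vol}(D\mathcal B)\eta^s$. If $\operatorname{vol}(\mathcal X)>0$, a beta integral therefore gives
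$$\int_{\mathbb R^n}(t-u\,d(x,z))_+^p\,\mathrm dx=\frac{\operatorname{vol}(\mathcal X)}V\,t^{p+s}u^{-s}\qquad(t,u>0).\tag{13}$$

We also use two standard inequalities. Let $X_i$ be independent random elements of a separable Banach space, with partial sums $\Sigma_k$, and let $\Sigma^*=\max_{k\le N}\|\Sigma_k\|$. For $y,y'>0$,
$$\mathbb P\{\Sigma^*>y\}\le3\max_{k\le N}\mathbb P\{\|\Sigma_k\|>y/3\},\tag{14}$$
$$\mathbb P\{\Sigma^*>3y+y'\}\le\mathbb P\{\Sigma^*>y\}^2+\mathbb P\{\max_{i\le N}\|X_i\|>y'\}.\tag{15}$$
These are the Lévy–Ottaviani inequality [17, Chapter 1] and the Hoffmann-Jørgensen inequality [18, Proposition 6.7].

**Theorem 3.6.** *Suppose that: (i) $\mathcal X$ is convex with nonempty interior; (ii) $q<p$ and $r\ge1$; (iii) $N^{r-1}\epsilon_N^r\to\infty$ and, if $r>2$, also $N\epsilon_N^2/\ln N\to\infty$. Then, with the class $\mathcal C$ fixed,*
$$\lim_{N\to\infty}N^{r-1}\epsilon_N^r\sup_{(F,\xi)\in\mathcal C}\mathbb P\{\Delta_N\ge\epsilon_N\}=\Lambda.$$
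*In particular, this holds for every fixed accuracy when $r>1$.*

*Proof.* *Step 1: one scenario.* Let $M=\max_x|F(x,\xi)-f(x)|$. We claim that
$$\limsup_{t\to\infty}\,t^r\sup_{\mathcal C}\mathbb P\{M\ge t\}\le\Lambda.\tag{16}$$
Extend $F$ and $f$ to $\mathbb R^n$ by composing with the projection onto $\mathcal X$. The projection is nonexpansive, so the inequalities of Assumption 1 persist. Fix $\eta>0$. Let $\mathcal X_\eta$ be the closed $\eta$-neighborhood of $\mathcal X$ in the metric $d$, and let $V_\eta=V\operatorname{vol}(\mathcal X_\eta)/\operatorname{vol}(\mathcal X)$.

For $t>A_0$, put $t'=t-A_0$ and $\kappa'=\max\{\kappa,t'/\eta\}$. If $M\ge t$ and the maximum is attained at $z\in\mathcal X$, Lemma 2.1(b) gives
$$|F(x,\xi)-f(x)|\ge(t'-\kappa'd(x,z))_+\quad\text{for all }x.$$
The right side vanishes outside $\mathcal X_\eta$. Integrate the $p$th power over $\mathcal X_\eta$, use (13) and take expectations. This yields
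$$t'^{\,p+s}\,\mathbb E\big[\kappa'^{-s}\mathbf 1_{\{M\ge t\}}\big]\le V_\eta\sigma^p.$$

It follows that $\mathbb P\{M\ge t,\ \kappa\le t'/\eta\}\le V_\eta\sigma^p\eta^{-s}t'^{-p}$, which is $o(t^{-r})$ because $r<p$. For the remaining event $E=\{M\ge t,\ \kappa>t'/\eta\}$, Hölder's inequality gives
$$\mathbb P(E)\le\big(\mathbb E[\kappa^{-s}\mathbf 1_E]\big)^{\frac q{q+s}}\big(\mathbb E\kappa^q\big)^{\frac s{q+s}}\le(V_\eta\sigma^pL^s)^{\frac q{q+s}}t'^{-r}.$$
Letting $t\to\infty$ and then $\eta\to0$ proves (16).

*Step 2: upper bound.* Put $t=N\epsilon_N$. By (iii), $Nt^{-r}\to0$, and so $t\to\infty$. Regard $X_i=F(\cdot,\xi^i)-f$ as continuous functions on $\mathcal X$ with the supremum norm, and fix $0<\delta<1/4$. Corollary 3.4 with sample size $k$ gives, uniformly over $\mathcal C$ and $k\le N$,
$$\mathbb P\{\|\Sigma_k\|>\delta t/3\}=O\big(e^{-c't^2/N}+Nt^{-r}\big),$$
where $c'>0$ does not depend on $N$.

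Write $Nt^{-r}=N^{1-r/2}(t^2/N)^{-r/2}$. The exponential term is then $O(Nt^{-r})$, automatically if $r\le2$ and by (iii) if $r>2$. Apply (14) and (15) with $y=\delta t$ and $y'=(1-4\delta)t$ to get
$$\mathbb P\{\Delta_N\ge\epsilon_N\}\le O\big((Nt^{-r})^2\big)+N\,\mathbb P\{M>(1-4\delta)t\}.$$
Divide by $Nt^{-r}$, use (16), and let $\delta\to0$.

*Step 3: lower bound.* Put $\pi=\Lambda t^{-r}$, which is below $1$ for large $N$, and $u=L\pi^{-1/q}$. Let $I$ be Bernoulli with mean $\pi$, let $\zeta$ be a uniform sign, and let $z$ be uniform on $\mathcal X$, all independent. Define
$$F(x,\xi)=I\zeta\,(t-u\,d(x,z))_+.$$
Then $f=0$ and $\|uI\|_q=L$. By (13), $\mathbb E|F(x,\xi)|^p\le\pi t^{p+s}u^{-s}/V=\sigma^p$. If exactly one sample has $I^i=1$, then $\Delta_N=\epsilon_N$. This has probability $N\pi(1-\pi)^{N-1}\sim\Lambda Nt^{-r}$. ∎

**Remark 3.7.** The extremal functions above depend on $N$, but a single function already forces the exponent. Suppose that $F$ is a uniform sign times an independent continuous random function. Conditioning on everything except the sign of a sample with the largest supremum gives
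$$\mathbb P\{\Delta_N\ge\epsilon\}\ge\tfrac12\,\mathbb P\Big\{\max_{i\le N}\max_x|F(x,\xi^i)|\ge N\epsilon\Big\}.\tag{17}$$
On a convex body, take $F=\zeta(Y-Y^{r/q}d(x,z))_+$ with $\zeta,z$ as above. Here $Y\ge1$ is independent of them, and $\mathbb P\{Y\ge y\}=y^{-r}(\ln y)^{-2}$ for large $y$. Then $\mathbb E\kappa^q=\mathbb EY^r<\infty$, and $\mathbb E|F(x,\xi)|^p\le\mathbb EY^r/V$ by (13).

If $r>1$, (17) gives a lower bound of order $N^{1-r}(\ln N)^{-2}$. If $r<1$, it shows that the uniform law of large numbers fails.

## 4 Uniform rate of convergence under pointwise H-calmness

This section compares Assumption 1 with the hypothesis of [4].

**Definition 4.1** ([3]). *$F$ is H-calm from above with modulus $\kappa$ and order $\gamma$ if each $y\in\mathcal X$ has a deterministic radius $\delta_y>0$ such that $F(x,\xi)-F(y,\xi)\le\kappa(\xi)\|x-y\|^\gamma$ for all $\xi$ and all $x\in\mathcal X$ with $\|x-y\|\le\delta_y$. It is H-calm if both $F$ and $-F$ have this property.*

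If $\gamma=1$ and $\mathcal X$ is convex, H-calmness bounds the Dini derivatives along every segment. It is then equivalent to Lipschitz continuity with the same modulus, so Section 3 covers this case of [4, Theorem 3.2(c)]. If $\gamma\le1$ and the radii are bounded below, Section 3 applies on each of finitely many pieces of $\mathcal X$.

For general radii less is true. Part (a) below is a routine consequence of the net argument of [3, 4] and a classical theorem. Parts (b) and (c) show its limits.

**Proposition 4.2.** *Let $1<q\le p$.*

*(a) Suppose that $f$ is continuous, $\mathbb E|F(x,\xi)|^p<\infty$ for each $x$, and $F$ is H-calm from above with $\mathbb E\kappa^q<\infty$. Then $\mathbb P\{\sup_x(\hat f_N(x)-f(x))\ge\epsilon\}=o(N^{1-q})$ for each $\epsilon>0$.*

*(b) Let $\mathcal X=[0,1]$ and $\gamma<1$. There is an H-calm $F$ with $f=0$, $\sup_x\mathbb E|F(x,\xi)|^p\le1$ and $\mathbb E\kappa^q<\infty$ such that $\mathbb P\{\Delta_N\ge1\}\ge N^{1-q-o(1)}$.*

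*(c) Let $\mathcal X=[0,1]$, $\gamma<1$ and $\epsilon_N\to0$. There is an H-calm $F$ with $f=0$, $|F|\le1$ and $\kappa=1$ such that $\limsup_N\mathbb P\{\Delta_N\ge\epsilon_N\}=1$.*

*Proof.* (a) Choose $\eta>0$ with $\eta(\mathbb E\kappa+1)\le\epsilon/3$. Each $y$ has a neighborhood on which $F(x,\xi)\le F(y,\xi)+\eta\kappa(\xi)$ and $f(x)\ge f(y)-\epsilon/3$. Take a finite subcover. The event in (a) implies that $N^{-1}\sum_i\kappa(\xi^i)\ge\mathbb E\kappa+1$, or that $\hat f_N(y)-f(y)\ge\epsilon/3$ at one of the centers. By Baum and Katz [19], an iid average with a finite $q$th moment deviates from its mean by a fixed amount with probability $o(N^{1-q})$.

For (b) and (c), divide $[1/(i+1),1/i]$ into $K_i$ equal intervals, for each $i\ge1$. Place on each interval a tent function of height one that vanishes at its endpoints. In both examples below, $F$ has a deterministic Lipschitz constant near each $y>0$. Since $\gamma<1$, it is H-calm there with modulus $1$. H-calmness at $0$ follows from $|F(x,\xi)|\le\kappa(\xi)x$.

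(b) Let $\mathbb P\{I=i\}$ be proportional to $2^{-iq}i^{-2}$, and let $\kappa=2^I$ and $K_i\ge2^{ip}$. Given $I=i$, pick one of the $K_i$ tents uniformly, and multiply it by $2^i/(i+1)$ and by a uniform sign. The moment conditions hold, and $\mathbb P\{\max_x|F(x,\xi)|\ge N\}=N^{-q-o(1)}$. Now apply (17).

(c) Choose $N_i\uparrow\infty$ with $\epsilon_{N_i}\le1/(i+1)$, and let $K_i=i2^{N_i}$. Multiply every tent of level $i$ by $1/(i+1)$ and by its own independent uniform sign, and sum all the tents. With probability at least $1-e^{-i}$, some tent of level $i$ has a positive sign in all $N_i$ samples. Then $\Delta_{N_i}\ge\epsilon_{N_i}$. ∎

Thus, for $\gamma<1$, some uniformity of the radius is needed both to raise the exponent from $q-1$ to $r-1$ and to obtain any rate in the accuracy.

## 5 SAA of stochastic optimization

We now show that the rate $R$ also governs the optimization problem, so the uniform error loses nothing in the worst case. Let $f^*$ and $\hat f_N^*$ be the minima of $f$ and $\hat f_N$ over $\mathcal X$, and let $S_N$ be the set of minimizers of $\hat f_N$. No convexity is assumed.

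**Theorem 5.1.** *Let $N\ge1$ and $0<\rho\le1/4$.*

*(a) For every $(F,\xi)\in\mathcal C$, with probability at least $1-\rho$,*
$$|\hat f_N^*-f^*|\le CR\quad\text{and}\quad f(x)-f^*\le C\min\{R,L\}\ \text{ for all }x\in S_N.$$

*(b) Let $\mathcal X$ be a ball of diameter $D$. For some member of $\mathcal C$, $|\hat f_N^*-f^*|\ge cR$ with probability at least $\rho$. For some member of $\mathcal C$, with probability at least $\rho$, every $x\in S_N$ satisfies $f(x)-f^*\ge c\min\{R,L\}$.*

*Proof.* (a) We have $|\hat f_N^*-f^*|\le\Delta_N$. For $x\in S_N$ we have $f(x)-f^*\le\min\{2\Delta_N,A_0\}$, and $A_0\lesssim L$. Apply Theorem 3.3(a).

(b) The first claim is Theorem 3.3(b). For the second, take $F$ and $c$ from the proof of that theorem, and let $x_0$ be a boundary point of $\mathcal X$. Put
$$\epsilon=\min\{cR/2,L\},\qquad\psi(x)=\epsilon\min\{1,8d(x,x_0)\}.$$
Each bump center is at $d$-distance at least $1/4$ from $x_0$, and each bump has $d$-radius at most $1/8$. So $\psi=\epsilon$ wherever a bump is positive.

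The random function $F+\psi$ has mean $\psi$, whose minimum is $0$. With probability at least $\rho$, its sample average has minimum at most $-\epsilon$. Away from the bumps this average is nonnegative. Every SAA solution then has true objective value $\epsilon$.

Finally, $F+\psi$ has modulus at most $\kappa+8L$. Dividing it by a constant depending on $q$ gives a member of $\mathcal C$. ∎

## 6 Conclusions

Under iid sampling and Assumption 1, the worst-case SAA error on a ball has order $R_1+R_2+R_3$, with constants depending only on the two moment orders. The upper bound holds on every compact feasible set. When $r>1$, the polynomial exponent is $r-1$. If in addition $q<p$ and the feasible set is a convex body, the leading constant is $\Lambda$.

Some cases are not settled here. If $q>p$ or $L<\sigma$, the upper bound applies after lowering $q$ or raising $L$, but we do not claim that it is then sharp in every parameter. We also do not treat the exact constant for $q=p$, or dependent sampling.
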